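# Nonparametric Functional Least Absolute Relative Error Regression: Adaptive Minimax Rates by Response-Dependent Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study pointwise estimation of the least absolute relative error (LARE) regression of a scalar response $S$ on a regressor in a semi-metric space, from independent observations. Laksaci, Almanjahi and Rachdi obtained an almost complete rate for a kernel estimator when all inverse moments of $S$ are bounded. We allow responses close to zero. Our model consists of a summable bound on the inverse first moment over dyadic ranges of $|S|$, and one modulus of continuity for each range. These bounds, the moduli and the law of the regressor are otherwise arbitrary. Under a local identifiability condition, and a normalization of the class for the lower bound, we determine the minimax almost complete rate whenever it tends to zero. One estimator attains it without knowing the class, by letting the number of neighbors depend on the size of the response. A simpler version recovers the earlier rate with only two inverse moments. For polynomial small-ball probabilities, the minimax rate can be polynomially faster than that of any estimator that pools the responses in one fixed ball.

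**Keywords:** functional data; relative error; almost complete convergence; minimax rate; adaptive estimation; small-ball probability

## 1. Introduction

Relative error is a natural measure of prediction quality when the responses vary in scale. The corresponding loss gives an observation the weight $1/|S|$, so responses close to zero carry very large weights. This paper determines how accurately the LARE regression can be estimated when such responses occur.

Relative error criteria were studied for parametric models in [1,2], and the absolute version was analyzed as a weighted median problem in [3]. In functional statistics [4], the squared relative error was treated in [5]. The closest work to ours is that of Laksaci, Almanjahi and Rachdi [6]. Their Theorem 1 gives the functional LARE kernel estimator with bandwidth $m$ the rate

$$O(m^{b_1})+O(m^{b_2})+O_{a.co.}\left(\sqrt{\frac{\log n}{n\,\mathcal G(m)}}\right).\tag{1}$$

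Here $\mathcal G$ is the small-ball probability and $b_1,b_2$ are Hölder exponents. The theorem assumes bounded inverse moments of every order. It gives no lower bound and does not cover a data-driven bandwidth.

Related problems are better understood. Minimax bounds for functional regressors appear in [7], and adaptive estimation of a conditional distribution function in [8]. Under a finite variance, median-of-means local averages with suitably chosen bandwidths have optimal deviations [9,10]. With a moment of order $p<2$, the exponent $1-1/p$ is known for means [11] and for truncated weighted quantiles [12]. For least squares with errors independent of the regressor, the effects of the tails and of the model complexity separate [13]. The local methods cited here use one neighborhood for responses of all sizes.

We show that this choice can lose a power of $n$. Our results are the following.

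* Theorem 1 gives the minimax rate for arbitrary designs, summable tail envelopes and moduli of continuity, under the identifiability and normalization conditions of Section 3. One estimator attains it on all these classes, with no additional logarithmic factor.
* Theorem 2 gives (1) for a trimmed estimator with a data-driven bandwidth, under two inverse moments and the same identifiability condition. It also treats moments of order $p\in(1,2)$.
* Propositions 1 and 2 show that the estimator of [6] has to be modified to obtain the rates of Theorem 1.

Our selection rule is of Goldenshluger–Lepski type [14]. Matching a linear estimator with a hardest pair of alternatives is an idea of Donoho and Liu [15]. The main new tool is Lemma 2, which controls all response-dependent choices of neighborhoods at once. A union bound over these choices would cost $\log n\log\log n$, whereas the lemma costs $\log n$.

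Section 2 defines the estimators and Section 3 states the main results. Section 4 gives the selection rule, Section 5 computes explicit rates, and Section 6 concludes. Proofs are in Appendix A.

## 2. Functional LARE Regression and Its Estimation

Let $(T_i,S_i)_{i\le n}$ be independent copies of $(T,S)$, where $T$ takes values in a semi-metric space $(\mathcal X,N)$ and $S\ne0$. Fix a point $\mathcal T$, a radius $r>0$ and a version of the conditional law of $S$ given $T=z$. Put

$$\mathcal V=\{z:N(z,\mathcal T)\le r\},\qquad D=N(T,\mathcal T),\qquad \mathcal G(m)=\mathbb P(D\le m),$$

and assume $\mathcal G(r)>0$. Define the measures

$$U_z(A)=\mathbb E\big[|S|^{-1}\mathbf 1_A(S)\mid T=z\big].$$

When $U_{\mathcal T}$ is finite, the LARE regression

$$\theta=RER(\mathcal T)=\arg\min_s\mathbb E\left[\left|\frac{S-s}{S}\right|\ \Big|\ T=\mathcal T\right]$$

is a median of $U_{\mathcal T}$. With $D_i=N(T_i,\mathcal T)$ and a kernel $M$, the estimator $\widehat{RER}$ of [6] is a median of $\sum_iM(D_i/m)|S_i|^{-1}\delta_{S_i}$.

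We divide the responses into *levels*. Let $t_j=2^{-j}$, $J=\lfloor\log_2n\rfloor$ and

$$A_0=\{s:|s|>1/2\},\qquad A_j=\{s:t_j/2<|s|\le t_j\}\quad(j\ge1).$$

Relabel the sample so that $D_1\le\dots\le D_n$, breaking ties by the original index. Let $\nu=\#\{i:D_i\le r\}$ and $\mathcal K=\{1,2,4,\dots\}\cap[1,\nu]$. A *profile* is a sequence $\mathbf k=(k_j)_{j\ge0}$ in $\mathcal K\cup\{\infty\}$ with $k_j=\infty$ for $j>J$. Set

$$\widehat U_{j,k}=\frac1k\sum_{i\le k}\frac{\mathbf 1_{A_j}(S_i)}{|S_i|}\,\delta_{S_i},\qquad \widehat U_{j,\infty}=0,\qquad \widehat U_{\mathbf k}=\sum_j\widehat U_{j,k_j}.$$

Level $j$ is thus estimated from the $k_j$ nearest curves, and it is discarded if $k_j=\infty$. The associated estimator is the smallest median of $\widehat U_{\mathbf k}$, which solves

$$\min_s\ \sum_{j:\,k_j<\infty}\ \frac1{k_j}\sum_{i\le k_j,\ S_i\in A_j}\left|\frac{S_i-s}{S_i}\right|.$$

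We take it to be $0$ if $\widehat U_{\mathbf k}=0$.

A profile is *flat* if, for some $k$ and $\ell\ge0$, it equals $k$ for $j<\ell$ and $\infty$ for $j\ge\ell$. Section 4 selects a profile using only the data, the radius $r$ and a confidence parameter

$$\lambda\ge\lambda_n:=8(J+1).$$

We write $\widehat\theta$ for the estimator selected among all profiles, and $\widehat\theta^{\flat}$ for the one selected among flat profiles.

## 3. The Optimal Rate of Almost Complete Convergence

For a finite signed measure $H$, let $\|H\|=\sup_I|H(I)|$, where $I$ ranges over intervals. Intervals with rational endpoints give the same supremum, so it is measurable. Let $\|H\|_j$ be the norm of the restriction of $H$ to $A_j$. We use the following assumptions.

**(H1)** $U_z(A_j)\le\mu_j$ for all $z\in\mathcal V$ and $j\ge0$, where $0<\bar\mu:=\sum_j\mu_j<\infty$.

**(H2)** $\|U_z-U_{\mathcal T}\|_j\le\omega_j(N(z,\mathcal T))$ for all $z\in\mathcal V$ and $j\ge0$, where each $\omega_j$ is nondecreasing and $\omega_j(0)=0$.

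**(H3)** For some $c_0,h_0>0$ and all $h\in(0,h_0]$, both $U_{\mathcal T}((\theta,\theta+h])$ and $U_{\mathcal T}([\theta-h,\theta))$ are at least $c_0h$.

Let $\mathcal P$ be the class of laws that satisfy (H1)–(H3) and have a given law of $T$.

Condition (H1) replaces the inverse moment assumption (HM5) of [6], and (H2) is a level-by-level form of its smoothness assumption (HM2). Condition (H3) holds if $S$ has a conditional density that is positive and continuous at $\theta$. Such a condition is implicit in [6], whose proof divides by the corresponding derivative.

To define the rate, let $\eta>0$ and use the convention $1/0=\infty$. For $\mu_j>0$, put

$$f_j(\eta)=\inf_{0\le m\le r}\max\left\{\omega_j(m),\frac{\eta\,\mu_j}{t_j\,\mathcal G(m)}\right\},\qquad F(\eta)=\sum_{j:\,\mu_j>0}\min\{\mu_j,f_j(\eta)\}.$$

Here $\mu_j$ is the cost of discarding level $j$, and $f_j$ is the cost of smoothing it. The function $F$ is positive, bounded and nondecreasing. Since $F(\eta)/\eta$ is nonincreasing, $F$ is also continuous. Hence, for each $\varepsilon>0$, the equation

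$$\rho=F(\varepsilon/\rho)\tag{2}$$

has a unique solution $\rho(\varepsilon)>0$. By monotonicity,

$$\min\{F(\eta),\varepsilon/\eta\}\le\rho(\varepsilon)\le\max\{F(\eta),\varepsilon/\eta\}\qquad\text{for all }\eta>0.\tag{3}$$

Suppose that $\mathcal G(m)>0$ for all $m>0$ and $\omega_j(0+)=0$ for all $j$. Then dominated convergence gives $F(0+)=0$, so $\rho(\varepsilon)\to0$ as $\varepsilon\to0$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds for $\lambda\ge\lambda_n$ and $\rho=\rho(\lambda/n)$.*

*(i) If $\rho\le c\min(1,c_0h_0)$, then*

$$\sup_{\mathcal P}\mathbb P\big(|\widehat\theta-\theta|>C\rho/c_0\big)\le e^{-\lambda}.$$

*(ii) If $\mu_0\ge1$ and $c_0,h_0\le1/3$, then every estimator $\widetilde\theta$, even one that knows $\mathcal P$, satisfies*

$$\sup_{\mathcal P}\mathbb P\left(|\widetilde\theta-\theta|\ge\frac{\rho}{240\,\bar\mu}\right)\ge\frac14e^{-\lambda/30}.$$

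Take $\lambda=\lambda_n$, put $\rho_n=\rho(\lambda_n/n)$, and suppose that $\rho_n\to0$. The bound in (i) is at most $n^{-11}$, so

$$|\widehat\theta-\theta|=O_{a.co.}(\rho_n)\quad\text{uniformly over }\mathcal P.$$

The bound in (ii) is at least $n^{-1/2}/6$, which is not summable. Under the conditions of (ii), $\rho_n$ is therefore the minimax almost complete rate, including its logarithmic factors.

Theorem 1 contains the rate (1). If $\sum_j\omega_j\le\omega$ and $\sum_j\mu_j/t_j\le K$, then $F(\eta)\le\omega(m)+\eta K/\mathcal G(m)$, and (3) gives

$$\rho(\varepsilon)\le\omega(m)+\sqrt{K\varepsilon/\mathcal G(m)}\qquad(0<m\le r).$$

As written, with one constant for all exponents, (HM5) forces $|S|\ge1$. The setting of [6] is then the case in which only level $0$ is present.

The next result keeps the smoothness assumption of [6], which concerns the whole measure, and weakens the moment assumption directly.

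**Theorem 2.** *Assume (H3). Suppose that, for some $p\in(1,2]$, some nondecreasing $\omega$ and all $z\in\mathcal V$,*

$$\mathbb E[|S|^{-p}\mid T=z]\le K,\qquad\|U_z-U_{\mathcal T}\|\le\omega(N(z,\mathcal T)).$$

*Let $\lambda\ge\lambda_n$, let $m\in(0,r]$ satisfy $n\mathcal G(m)\ge16\lambda$, and put*

$$R_m=\omega(m)+(1+K)\left(\frac{\lambda}{n\mathcal G(m)}\right)^{1-1/p}.$$

*If $R_m\le c\,c_0h_0$, then $\mathbb P(|\widehat\theta^\flat-\theta|>CR_m/c_0)\le e^{-\lambda}$. The constants $c,C>0$ are absolute.*

Assumption (HM2) bounds the differences on left half-lines with exponent $b_1$, and on right half-lines with exponent $b_2$. Either bound controls all intervals, so $\omega(m)$ may be taken proportional to $m^{\max(b_1,b_2)}$. With $p=2$ and $\lambda=\lambda_n$, the single estimator $\widehat\theta^\flat$ therefore satisfies (1) for every bandwidth sequence allowed in [6]. The constants do not depend on $r$, so $r$ may also tend to zero, provided that $r\ge m$.

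Both upper bounds use the following stability property of medians.

**Lemma 1.** *Assume (H3). If $H$ is a finite measure and $\Delta=\|H-U_{\mathcal T}\|<c_0h_0$, then every median of $H$ is within $\Delta/c_0$ of $\theta$.*

## 4. Smoothing Parameter Selection

For $k\in\mathcal K$, define

$$w_{i,k}=k^{-1/2}(i\vee k)^{-3/2},\qquad\widehat V_{j,k}=\sum_{i\le\nu}w_{i,k}\frac{\mathbf 1_{A_j}(S_i)}{S_i^2},\qquad\beta_{j,k}=\frac2{t_jk},$$

and set $\widehat V_{j,\infty}=\beta_{j,\infty}=0$. The weights satisfy

$$(i\vee k)^{-2}\le w_{i,k}\le k^{-2},\qquad\sum_iw_{i,k}\le\frac3k,\qquad w_{i,2k}\le2^{-1/2}w_{i,k}.\tag{4}$$

For a profile $\mathbf k$, put $\widehat V(\mathbf k)=\sum_j\widehat V_{j,k_j}$, $\beta(\mathbf k)=\max_j\beta_{j,k_j}$ and

$$\sigma(\mathbf k)=500\left(\sqrt{\lambda\widehat V(\mathbf k)}+\lambda\beta(\mathbf k)\right).$$

These three quantities are nonincreasing in each coordinate of $\mathbf k$.

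Let $\mathcal F$ be either the family of all profiles or that of flat profiles. Both are closed under the coordinatewise maximum $\vee$. Define

$$\widehat B(\mathbf k)=\max_{\mathbf k'\in\mathcal F}\Big[\|\widehat U_{\mathbf k\vee\mathbf k'}-\widehat U_{\mathbf k'}\|-2\sigma(\mathbf k')\Big]_+,\qquad\widehat{\mathbf k}\in\arg\min_{\mathbf k\in\mathcal F}\big\{\widehat B(\mathbf k)+2\sigma(\mathbf k)\big\},$$

with ties broken in a fixed order.

Write $\overline U_{j,k}$, $\overline U_{\mathbf k}$, $V_{j,k}$ and $V(\mathbf k)$ for the conditional expectations of the corresponding empirical quantities given $T_1,\dots,T_n$. The next lemma needs none of (H1)–(H3).

**Lemma 2.** *Let $\lambda\ge\lambda_n$. Conditionally on $T_1,\dots,T_n$, with probability at least $1-2e^{-2\lambda}$,*

$$\|\widehat U_{\mathbf k}-\overline U_{\mathbf k}\|\le\sigma(\mathbf k)\quad\text{for all profiles }\mathbf k.$$

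## 5. Rates for Particular Designs

In this section, constants may depend on the class but not on $n$, $m$ or $j$.

### 5.1. Polynomial Small-Ball Probabilities

Such probabilities arise, for example, with projection semi-metrics.

**Corollary 1.** *Let $p>1$, $0\le a\le p-1$ and $b,d>0$. Suppose that, for $m\le r$,*

$$\mathcal G(m)\asymp m^d,\qquad\mu_j\asymp t_j^{p-1},\qquad\omega_j(m)\asymp t_j^am^b.$$

*Then*

$$\rho_n\asymp\begin{cases}(\log n/n)^{\frac b{2b+d}},&ad>(2-p)b,\\[2pt] n^{-\frac b{2b+d}}\log n,&ad=(2-p)b,\\[2pt] (\log n/n)^{\frac{b(p-1)}{pb+d(p-1-a)}},&ad<(2-p)b.\end{cases}$$

The exponent $a$ measures how much less the law of the small responses varies with the regressor. Consider $S=g(T)\xi$, where $\xi$ is independent of $T$ and has a Gamma or Weibull law of shape $p$. Let $g$ be $b$-Hölder and bounded away from $0$ and $\infty$. The density of $U_z$ and its derivative with respect to $g(z)$ are both $O(s^{p-2})$ near zero and decay rapidly at infinity. This model therefore satisfies (H1)–(H3) with $a=p-1$.

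### 5.2. Exponential Small-Ball Probabilities

For infinite-dimensional designs, the usual rate can hold with no inverse moment of order greater than one.

**Corollary 2.** *Let $\alpha,b,q>0$. Suppose that $\log(1/\mathcal G(m))\asymp m^{-\alpha}$ as $m\to0$, that $\mu_j\asymp(j+1)^{-1-q}$, and that $\omega_j(m)\asymp\mu_jm^b$. Then*

$$\rho_n\asymp(\log n)^{-\min(q,\,b/\alpha)}.$$

### 5.3. Comparison with Single-Bandwidth Estimators

Call an estimator *pooled* if, for some deterministic $m\in(0,r]$, it depends only on the pairs $(\mathbf 1_{D_i\le m},S_i\mathbf 1_{D_i\le m})$. The estimator of [6] with the uniform kernel is pooled. So are its trimmed and median-of-means versions.

**Proposition 1.** *In the setting of Corollary 1, let $p<2$, $\mu_0\ge1$ and $c_0,h_0\le1/3$. There is $c>0$ such that, for $0<\lambda\le n$, every pooled estimator satisfies*

$$\sup_{\mathcal P}\mathbb P\left(|\widetilde\theta-\theta|\ge c\,(\lambda/n)^{\frac{b(p-1)}{pb+d(p-1)}}\right)\ge\frac14e^{-\lambda/30}.$$

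For every $a>0$, this exponent is strictly smaller than the one in Corollary 1. For instance, take $p=5/4$, $a=1/4$, $b=1$ and $d=4$. Then $\widehat\theta$ attains $(\log n/n)^{1/6}$, while pooled estimators cannot improve on $(\log n/n)^{1/9}$.

The untrimmed estimator can fail altogether.

**Proposition 2.** *Let $1<p\le2$. Suppose that $S>0$, that $U_{\mathcal T}$ is finite, and that $\mathbb P(S\le t\mid T=z)\ge c\,t^p$ for some $c>0$, all $t\le1$ and all $z\in\mathcal V$. Let $M$ lie between two positive constants on $[0,1]$ and vanish elsewhere. Then, for any bandwidths $m_n\le r$ with $n\mathcal G(m_n)\ge1$, the estimator $\widehat{RER}$ does not converge almost completely to $\theta$.*

## 6. Conclusions and Prospects

The accuracy of LARE regression over the classes considered here is governed by the scalar equation (2). One data-driven estimator attains this accuracy by choosing a separate neighborhood for each size of response.

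Our results are pointwise and concern independent data. The constant in $\sigma$ is chosen for the proofs, and $\widehat\theta$ is defined by an exhaustive finite search. Practical calibration, fast computation and extensions to functional time series remain to be studied.

## Appendix A

We use three standard facts.

**(F1)** Suppose that martingale differences $d_i$ satisfy $|d_i|\le R$ and that their conditional variances sum to at most $W$. Then $\mathbb P(\sum_id_i>\sqrt{2xW}+Rx)\le e^{-x}$ for $x>0$ [16].

**(F2)** A binomial variable with mean $y$ is less than $y/2$ with probability at most $e^{-y/8}$.

**(F3)** If two laws of the sample have parameters at distance at least $2\delta$, then under one of them any given estimator has error at least $\delta$ with probability at least $\frac14e^{-\mathrm{KL}}$. Moreover, $\mathrm{KL}\le\chi^2$ [17, Chapter 2].

**Proof of Lemma 1.** Let $\Delta/c_0<h\le h_0$. Since $\theta$ is a median of $U_{\mathcal T}$, (H3) gives

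$$H((-\infty,\theta+h])-H((\theta+h,\infty))\ge2c_0h-2\Delta>0.$$

Thus no median of $H$ exceeds $\theta+h$. The other side is symmetric. Let $h\downarrow\Delta/c_0$. ∎

**Proof of Lemma 2.** Condition on the regressors, so that the $S_i$ are independent. Put $Z_{j,k}=\|\widehat U_{j,k}-\overline U_{j,k}\|$.

*Step 1: a fixed profile.* For a profile $\mathbf h$, let

$$Q(\mathbf h)=\sum_j\ \sum_{k\in\mathcal K,\ k\ge h_j}Z_{j,k}.$$

We first bound $\mathbb EZ_{j,k}$. Symmetrization costs a factor $2$. After ordering the responses, a Rademacher sum over an interval is a difference of two partial sums. Doob's $L^2$ inequality and (4) then give $\mathbb EZ_{j,k}\le8\sqrt{V_{j,k}}$.

By (4), $V_{j,2k}\le2^{-1/2}V_{j,k}$. Summing the geometric series and using Cauchy–Schwarz with $J+1\le\lambda/8$, we get

$$\mathbb EQ(\mathbf h)\le\frac8{1-2^{-1/4}}\sqrt{(J+1)V(\mathbf h)}\le18\sqrt{\lambda V(\mathbf h)}.$$

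Next, $Q(\mathbf h)$ is the norm of $\sum_i(\xi_i-\mathbb E\xi_i)$. Here $\xi_i$ is the array of contributions of observation $i$ to the measures $\widehat U_{j,k}$ with $k\ge h_j$, and the norm of an array is the sum of the norms of its entries. On $\{S_i\in A_j\}$ we have $\|\xi_i\|\le2|S_i|^{-1}/(i\vee h_j)$. Hence

$$\|\xi_i\|\le2\beta(\mathbf h),\qquad\sum_i\mathbb E\|\xi_i\|^2\le4V(\mathbf h).$$

We now use Yurinskii's martingale argument [18]. Given the past, the $i$th Doob martingale difference of $Q(\mathbf h)$ is a centered 1-Lipschitz function of $\xi_i$. It is therefore bounded by $4\beta(\mathbf h)$, and its conditional variance is at most $\mathbb E\|\xi_i\|^2$. By (F1), with probability at least $1-e^{-4\lambda}$,

$$Q(\mathbf h)\le24\sqrt{\lambda V(\mathbf h)}+16\lambda\beta(\mathbf h).\tag{A1}$$

The variable $\widehat V(\mathbf h)$ is a sum of independent terms in $[0,\beta(\mathbf h)^2]$, whose variances sum to at most $\beta(\mathbf h)^2V(\mathbf h)$. By (F1), each of the inequalities

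$$V(\mathbf h)\le2\widehat V(\mathbf h)+16\lambda\beta(\mathbf h)^2,\tag{A2}$$

$$\widehat V(\mathbf h)\le\tfrac32V(\mathbf h)+8\lambda\beta(\mathbf h)^2\tag{A3}$$

fails with probability at most $e^{-4\lambda}$.

*Step 2: bracketing the profiles.* The profile identically equal to $\infty$ needs no argument. For any other $\mathbf k$, let $\tau$ be the smallest integer power of $2$ with

$$\tau\ge\max\left\{\sqrt{V(\mathbf k)/\lambda},\ \beta(\mathbf k)\right\}.$$

Since $2/n\le\beta(\mathbf k)\le2n$ and $V(\mathbf k)\le16n^2$, we have $2/n\le\tau\le4n$. So $\tau$ takes at most $2J+4\le\lambda$ values.

For $j\le J$, let $k_j^*$ be the smallest $k\in\mathcal K\cup\{\infty\}$ with $V_{j,k}\le\tau^2$ and $\beta_{j,k}\le\tau$. Given the regressors, it depends only on $\tau$. Define profiles $\mathbf h^-\le\mathbf k\le\mathbf h^+$ by

$$(h_j^-,h_j^+)=\begin{cases}(k_j,k_j),&k_j<k_j^*,\\(k_j^*,\infty),&k_j\ge k_j^*.\end{cases}$$

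Let $l_j$ be the number of elements of $\mathcal K$ in $[k_j,k_j^*)$. The pair $(\mathbf h^-,\mathbf h^+)$ is determined by $\tau$ and $(l_0,\dots,l_J)$.

Every element $k$ counted by $l_j$ has $\beta_{j,k}\le\tau$, and hence $V_{j,k}>\tau^2$. If $l_j\ge1$, the geometric decay of $V_{j,k}$ gives

$$V_{j,k_j}\ge2^{(l_j-1)/2}\tau^2\ge l_j\tau^2/2.$$

Since $V(\mathbf k)\le\lambda\tau^2$, it follows that $\sum_jl_j\le2\lambda$. The number of possible pairs is therefore at most

$$\lambda\,2^{2\lambda+J+1}\le e^{2\lambda}.$$

With probability at least $1-2e^{-2\lambda}$, (A1) holds for every $\mathbf h^-$ and (A2) holds for every $\mathbf h^+$.

*Step 3: conclusion on this event.* We have $\beta(\mathbf h^-)\le\tau$ and $V(\mathbf h^-)\le V(\mathbf k)+(J+1)\tau^2\le\frac98\lambda\tau^2$. Thus

$$\|\widehat U_{\mathbf k}-\overline U_{\mathbf k}\|\le Q(\mathbf h^-)\le42\lambda\tau.$$

The minimality of $\tau$ gives

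$$V(\mathbf k)\le V(\mathbf h^+)+(J+1)\tau^2\le V(\mathbf h^+)+\tfrac12V(\mathbf k)+\tfrac12\lambda\beta(\mathbf k)^2.$$

By (A2) and $\mathbf h^+\ge\mathbf k$, we obtain $V(\mathbf k)\le4\widehat V(\mathbf k)+33\lambda\beta(\mathbf k)^2$. Consequently

$$\lambda\tau\le4\sqrt{\lambda\widehat V(\mathbf k)}+2\sqrt{33}\,\lambda\beta(\mathbf k),$$

and $42\lambda\tau\le\sigma(\mathbf k)$. ∎

**Lemma A1.** *Let $\mathbf k\in\mathcal F$ depend only on the regressors, and put*

$$B(\mathbf k)=\max_{\mathbf k'\in\mathcal F}\|\overline U_{\mathbf k\vee\mathbf k'}-\overline U_{\mathbf k'}\|.$$

*With conditional probability at least $1-3e^{-2\lambda}$, and with an absolute constant $C$,*

$$\|\widehat U_{\widehat{\mathbf k}}-U_{\mathcal T}\|\le2B(\mathbf k)+\|\overline U_{\mathbf k}-U_{\mathcal T}\|+C\left(\sqrt{\lambda V(\mathbf k)}+\lambda\beta(\mathbf k)\right).$$

**Proof.** Passing through $\widehat U_{\mathbf k\vee\widehat{\mathbf k}}$ gives

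$$\|\widehat U_{\widehat{\mathbf k}}-\widehat U_{\mathbf k}\|\le\widehat B(\mathbf k)+2\sigma(\widehat{\mathbf k})+\widehat B(\widehat{\mathbf k})+2\sigma(\mathbf k)\le2\widehat B(\mathbf k)+4\sigma(\mathbf k).$$

On the event of Lemma 2 we have $\widehat B(\mathbf k)\le B(\mathbf k)$, because $\sigma(\mathbf k\vee\mathbf k')\le\sigma(\mathbf k')$. On the same event, $\|\widehat U_{\mathbf k}-\overline U_{\mathbf k}\|\le\sigma(\mathbf k)$. Finally, bound $\sigma(\mathbf k)$ by (A3). ∎

**Proof of Theorem 1(i).** Take $c\le1/32$. Put $\eta=\lambda/(n\rho)$, $f_j=f_j(\eta)$ and $\mathcal J=\{j:\mu_j>0,\ f_j<\mu_j\}$. Equation (2) reads

$$\rho=\sum_{j\in\mathcal J}f_j+\sum_{j\notin\mathcal J}\mu_j.$$

For $j\in\mathcal J$ we have $f_j>0$, so we can choose $m_j\in[0,r]$ with

$$\omega_j(m_j)\le2f_j,\qquad\frac{\eta\mu_j}{t_j\mathcal G(m_j)}\le2f_j.$$

Then $t_j\mathcal G(m_j)\ge\eta/2\ge16\lambda/n$. In particular, $j\le J$ and $n\mathcal G(m_j)\ge16\lambda$.

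By (F2), outside an event of probability $(J+1)e^{-2\lambda}$, each of these balls contains at least $n\mathcal G(m_j)/2$ regressors. For $j\in\mathcal J$, let $k_j$ be the largest power of $2$ not exceeding that count. Then

$$k_j\ge n\mathcal G(m_j)/4,\qquad D_{k_j}\le m_j.$$

Set $k_j=\infty$ for $j\notin\mathcal J$.

We now bound the terms of Lemma A1. For finite $k$, the measure $\overline U_{j,k}$ is the average of $U_{T_1},\dots,U_{T_k}$, restricted to $A_j$. If $j\in\mathcal J$, the difference $\overline U_{j,k_j\vee k_j'}-\overline U_{j,k_j'}$ vanishes unless $k_j'<k_j$. In that case its norm is at most $2\omega_j(m_j)$, by (H2). If $j\notin\mathcal J$, its norm is at most $\mu_j$, by (H1). Summing over levels gives $B(\mathbf k)\le4\rho$. In the same way, $\|\overline U_{\mathbf k}-U_{\mathcal T}\|\le2\rho$.

For $z\in\mathcal V$, we have $\mathbb E[S^{-2}\mathbf 1_{A_j}(S)\mid T=z]\le2\mu_j/t_j$. Hence (4) gives

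$$\lambda V(\mathbf k)\le\frac{24\lambda}n\sum_{j\in\mathcal J}\frac{\mu_j}{t_j\mathcal G(m_j)}\le48\rho^2.$$

Also, $\lambda\beta(\mathbf k)\le16\rho$, because $t_jk_j\ge n\eta/8$ for $j\in\mathcal J$.

Thus $\|\widehat U_{\widehat{\mathbf k}}-U_{\mathcal T}\|\le C\rho$, except with probability at most $(J+4)e^{-2\lambda}\le e^{-\lambda}$. Lemma 1 completes the proof when $c<1/C$. ∎

**Proof of Theorem 1(ii).** Let $\gamma=1/(30\bar\mu)\le1/30$ and $\psi=1-2\gamma\sum_jt_j\mu_j\ge14/15$. Let $\Pi$ have density $2s/5$ on $[2,3]$. For a sequence $v$ with $0\le v_j\le\mu_j$, define the probability measure

$$P_v=\gamma\sum_jt_j\big[(\mu_j-v_j)\delta_{t_j}+(\mu_j+v_j)\delta_{2t_j/3}\big]+\psi\,\Pi.$$

Changing $v_j$ moves probability within $A_j$ only.

Let $U^v(ds)=s^{-1}P_v(ds)$. Its atoms in $A_j$ have total mass $\gamma(5\mu_j+v_j)/2\le3\gamma\mu_j$. It also has the constant density $2\psi/5\in[1/3,2/5]$ on $[2,3]$. Since $\mu_0\ge1$, (H1) holds.

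The total atomic mass $W_v$ of $U^v$ is at most $1/10$. Its median is therefore

$$\theta(v)=\frac52-\frac{5W_v}{4\psi}\in[2.35,\,2.5],$$

and (H3) holds. Direct calculation gives

$$|\theta(v)-\theta(v')|\ge\frac\gamma2\Big|\sum_j(v_j-v_j')\Big|,\qquad\|U^v-U^{v'}\|_j\le|v_j-v_j'|,\tag{A4}$$

$$\chi^2(P_v\,\|\,P_0)=2\gamma\sum_{j:\,\mu_j>0}\frac{t_jv_j^2}{\mu_j}.\tag{A5}$$

Put $\eta=\lambda/(n\rho)$ and $v_j=\frac12\min\{\mu_j,f_j(\eta)\}$, with $v_j=0$ if $\mu_j=0$. Then $\sum_jv_j=\rho/2$. We compare two conditional laws. The first is $P_0$ at every $z$. The second is $P_{v(z)}$, where

$$v_j(z)=\big(v_j-\omega_j(N(z,\mathcal T))\big)_+\,\mathbf 1_{\mathcal V}(z).$$

By (A4), both models belong to $\mathcal P$, and their parameters differ by at least $\gamma\rho/4=\rho/(120\bar\mu)$.

Suppose that $v_j>0$. If $m\le r$ and $\omega_j(m)<v_j$, the definition of $f_j$ forces $\mathcal G(m)\le\eta\mu_j/(t_jv_j)$. Such values of $m$ form an interval starting at $0$, so

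$$\mathbb P(v_j(T)>0)\le\frac{\eta\mu_j}{t_jv_j}.$$

By (A5), the divergence between the laws of the two samples is at most

$$2\gamma n\eta\sum_jv_j=\gamma\lambda\le\lambda/30.$$

Apply (F3). ∎

**Proof of Theorem 2.** Put $\zeta=(\lambda/(n\mathcal G(m)))^{1/p}$, so that $1/n\le\zeta\le1$. Let $\ell$ be the first index with $t_\ell<\zeta$. Then $1\le\ell\le J+1$ and $t_\ell\ge\zeta/2$.

By (F2), except with probability $e^{-2\lambda}$, there is $k\in\mathcal K$ with $k\ge n\mathcal G(m)/4$ and $D_k\le m$. Take the largest such $k$, and let $\mathbf k$ be the flat profile $(k,\ell)$.

Its maximum with a flat profile $(k',\ell')$ is $(k\vee k',\ell\wedge\ell')$. The levels retained by this maximum form two half-lines, or the empty set. On them, the two expected measures coincide if $k'\ge k$, and otherwise differ in norm by at most $4\omega(m)$. The remaining difference is carried by $[-t_\ell,t_\ell]$, where each $U_z$ with $z\in\mathcal V$ has mass at most $Kt_\ell^{p-1}$. Hence

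$$B(\mathbf k)\le4\omega(m)+K\zeta^{p-1},\qquad\|\overline U_{\mathbf k}-U_{\mathcal T}\|\le2\omega(m)+K\zeta^{p-1}.$$

Since $\mathbb E[S^{-2}\mathbf 1_{|S|>t_\ell}\mid T=z]\le Kt_\ell^{p-2}$ and $\lambda/k\le4\zeta^p$, we also have

$$\lambda V(\mathbf k)\le24K\zeta^{2p-2},\qquad\lambda\beta(\mathbf k)\le8\zeta^{p-1}.$$

Lemmas A1 and 1 give the result, with failure probability at most $4e^{-2\lambda}\le e^{-\lambda}$. ∎

**Proof of Corollary 1.** Let $s=b/(b+d)$ and $y_j=\eta t_j^{p-2-a}$. Optimizing over $m$ gives $f_j(\eta)\asymp t_j^a\max(y_j^s,y_j)$. If $y_j\ge1$, then $t_j^ay_j\ge t_j^ay_j^s\ge t_j^{p-1}$. In all cases, therefore,

$$\min\{\mu_j,f_j(\eta)\}\asymp\min\{t_j^{p-1},\eta^st_j^{\kappa}\},\qquad\kappa=\frac{ad-(2-p)b}{b+d}.$$

Summing over $j$ gives, as $\eta\to0$,

$$F(\eta)\asymp\begin{cases}\eta^s,&\kappa>0,\\ \eta^s\log(1/\eta),&\kappa=0,\\ \eta^{s(p-1)/(p-1-\kappa)},&\kappa<0.\end{cases}$$

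Choose $\eta$ with $F(\eta)\asymp\varepsilon/\eta$, where $\varepsilon=\lambda_n/n\asymp\log n/n$, and apply (3). ∎

**Proof of Corollary 2.** As $y\to0$,

$$\inf_m\max\{m^b,y/\mathcal G(m)\}\asymp(\log(1/y))^{-b/\alpha}.$$

Indeed, take $m$ to be a multiple of $(\log(1/y))^{-1/\alpha}$. A large multiple makes the second term at most $\sqrt y$, and a small multiple makes it at least $1$.

The levels with $t_j\ge\sqrt\eta$ thus contribute order $(\log(1/\eta))^{-b/\alpha}$ to $F(\eta)$. The other levels contribute at most order $(\log(1/\eta))^{-q}$. This order is reached by the levels with $t_j\le\eta$, for which $f_j\ge\mu_j$. Hence $F(\eta)\asymp(\log(1/\eta))^{-\min(q,b/\alpha)}$. Apply (3) with $\eta=\sqrt\varepsilon$ for the upper bound and with $\eta=\varepsilon$ for the lower bound. ∎

**Proof of Proposition 1.** We use the laws $P_v$ above, and write $c_1$ for a sufficiently small positive constant.

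First perturb only level $0$. Compare

$$v_0(z)=c_1\big(N(z,\mathcal T)\wedge r\big)^b\qquad\text{with}\qquad v_0\equiv c_1\,\mathbb E[D^b\mid D\le m].$$

Both models belong to $\mathcal P$. Since $P_v$ is affine in $v$, the pooled data have the same law under both. Because $\mathcal G(m)\asymp m^d$, we have $\mathbb E[D^b\mid D\le m]\asymp m^b$. By (A4), the parameters differ by at least a multiple of $m^b$.

Next put $u=\min\{1,(\lambda/(n\mathcal G(m)))^{1-1/p}\}$, and let $j$ be the largest index with $t_j^{p-1}\ge u$. Compare $P_0$ with the law that has $v_j=c_1u$ at every $z$ and all other coordinates zero. Both models belong to $\mathcal P$, and their parameters differ by at least a multiple of $u$. By (A5), the divergence between the laws of the pooled data is at most

$$Cc_1^2\,n\mathcal G(m)\,t_j^{2-p}u^2\le2Cc_1^2\,n\mathcal G(m)\,u^{p/(p-1)}\le\lambda/30.$$

By (F3), the error is at least a multiple of $\max(m^b,u)$ with the stated probability. Minimizing over $m$ gives the stated exponent. ∎

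**Proof of Proposition 2.** Here $\theta>0$. Let $M_-$ and $M_+$ be the lower and upper bounds of $M$ on $[0,1]$, and put

$$c_1=\min\{1,\ \theta/2,\ M_-\theta/(4M_+)\}.$$

With probability at least $1-e^{-1}$, the ball of radius $m_n$ contains $k\ge1$ regressors. The responses above $\theta/2$ have total weight at most $2M_+k/\theta$. A single response at most $c_1/k$ has weight at least $4M_+k/\theta$, and so forces $\widehat{RER}\le\theta/2$.

Given the regressors, such a response occurs in the ball with probability at least

$$1-\exp(-c\,c_1^pk^{1-p})\ge1-\exp(-c\,c_1^pn^{1-p}).$$

Since $p\le2$, these probabilities are not summable. ∎
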